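# When correlation costs particles: exchangeable particle Gibbs in the growth phase of an epidemic

Claude

*Autonomous unpublished manuscript*

## Abstract

Exchangeable particle Gibbs (xPG) lets all particles share a fraction $1-\delta$ of the Poisson events that drive a reaction network. It is tuned on the understanding that reducing $\delta$ raises the acceptance rate. We show that this fails for a growing epidemic and find the exact exponent of the failure. Suppose that outbreaks in $d$ regions grow by a factor $G$ and are observed with binomial noise. With $\delta=G^{-\kappa}$, the number of particles that is necessary and sufficient is $G^{d\psi(\kappa)+o(1)}$, where $\psi(\kappa)=\min\{\kappa/2,\,1/2-\kappa\}_+$. Thus ordinary particle Gibbs needs $G^{o(1)}$ particles, whereas xPG can need $G^{d/6}$. The exponent differs from that of the Gaussian approximation. When the regions are numerous, the best expected squared jump distance per particle, over all tunings, is $G^{-1/2+o(1)}$, which is exponentially small in the length of the series. Backward sampling raises it to at least a constant times $1/d$, uniformly in $G$.

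## 1 Introduction

Epidemics are often modelled as reaction networks observed with noise at discrete times. Particle Gibbs (Andrieu et al., 2010) samples the latent path of such a model by running a particle filter conditioned on the current path. It needs a number of particles that is exponential in the dimension of the state (Finke and Thiery, 2023).

Several methods address this by proposing particles near the current path (Malory, 2021; Finke and Thiery, 2023; Corenflos and Finke, 2024). Malory's exchangeable particle Gibbs (xPG) correlates the Gaussian noise that drives the particles, following Tjelmeland (2004). Yang, Chapman and Sherlock (2026), henceforth YCS, develop a version for tau-leap reaction networks. Their particles read a fraction $1-\delta$ of their events from common Poisson processes, much as in the couplings of Anderson (2012) and Anderson and Ma (2026). They report large gains for epidemic models.

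The scaling theory for these samplers either fixes the time horizon or assumes that the target factorises over time (Malory, 2021; Finke and Thiery, 2023). The tuning analysis of YCS assumes stationary weight ratios. None of this covers a growing outbreak, in which small differences between particles are amplified.

In this paper we ask whether correlation still saves particles during the growth phase, and how strong it has to be. For outbreaks that grow by a factor $G$, we prove the following.

- **Correlation can cost particles.** As $\delta$ decreases, the number of particles required rises from $G^{o(1)}$ to $G^{d/6+o(1)}$ at $\delta=G^{-1/3}$. It returns to $G^{o(1)}$ only at $\delta=G^{-1/2}$.
- **With many regions, the optimal $\delta$ is $G^{-1/2+o(1)}$.** So is the optimal efficiency.
- **Backward sampling gives an exponential gain in efficiency.** For ordinary particle Gibbs under strong mixing, its gain is polynomial in the horizon (Karjalainen et al., 2023).

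The proofs first reduce acceptance to the size of certain likelihood ratios. This step adapts the expansions of Lindsten et al. (2015) and Andrieu et al. (2018), in the spirit of the sample size theorem of Chatterjee and Diaconis (2018). The main work is a two-sided estimate of these ratios for the Poisson construction of YCS. Its upper bound borrows the idea of repeatedly quantising an unstable state from control theory (Nair and Evans, 2004). The general difficulty of holding driving noise fixed under informative data is familiar from non-centred parametrisations (Papaspiliopoulos et al., 2007).

Section 2 describes the model and the algorithm. Section 3 states the results, and Section 4 discusses their scope. The longer proofs are in the appendices.

### 1.1 Notation

We write $x_+=\max(x,0)$. The symbol $\lesssim$ hides a constant depending only on the model parameters, and $c$ is a positive constant that may change between lines.

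| Symbol | Meaning |
|---|---|
| $K$, $L$, $T=KL$ | Leaps per observation interval, number of observations, total number of leaps |
| $t_\ell=K\ell$ | Observation times |
| $d$, $M$ | Number of regions, number of non-reference particles |
| $\delta\in(0,1]$ | Tuning parameter; $\delta=1$ gives particle Gibbs |
| $a$, $n_t=a^t$, $G=a^T$ | Growth per leap, typical prevalence at time $t$, total growth |

## 2 Background

### 2.1 The growth phase

Before susceptibles are depleted, the tau-leap SIS and SIR models reduce to

$$I_0=1,\qquad I_t=(I_{t-1}+N_t^+-N_t^-)_+,\tag{1}$$

where, given the past, $N_t^+\sim\mathrm{Pois}(\beta I_{t-1})$ and $N_t^-\sim\mathrm{Pois}(\gamma I_{t-1})$ are independent. The leap length is absorbed into $\beta>\gamma>0$. Put $a=1+\beta-\gamma$ and $b=\beta+\gamma$. The observations are $Y_\ell\sim\mathrm{Bin}(I_{t_\ell},p)$, with $0<p<1$.

We take $d$ independent copies of this model. The latent state of a region is its pair of cumulative reaction counts. We write $X$ for the latent path and $X_\ell$ for its segment on $(t_{\ell-1},t_\ell]$. The parameters $\beta,\gamma,p,K$ are fixed, and all limits are as $L\to\infty$, or equivalently $G\to\infty$.

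### 2.2 Exchangeable particle Gibbs

For each region and leap, let $C_t^\pm$ and $F_t^\pm$ be independent Poisson counting processes on $[0,\infty)$, with rates $1-\delta$ and $\delta$ respectively. We realise (1) through

$$N_t^+=(C_t^++F_t^+)(\beta I_{t-1}),\qquad N_t^-=(C_t^-+F_t^-)(\gamma I_{t-1}).$$

We call $C$ the *core* and the points of $F$ *fresh events*. One iteration of xPG from a reference path $X$ has three steps.

1. Draw $C$ from its conditional law given $X$.
2. Run the conditional bootstrap particle filter, with multinomial resampling at the observation times. Each of the $M$ non-reference particles uses the core $C$ and its own fresh events.
3. Choose a final particle with probability proportional to its weight, and return its ancestral path $X'$.

This is the algorithm of YCS (Section 3.1.1). Indeed, if the reference has $k$ events with Poisson mean $\mu$, then $C(\mu)\sim\mathrm{Bin}(k,1-\delta)$. The values of $C$ below $\mu$ follow by binomial thinning, and those above $\mu$ by Poisson increments.

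### 2.3 Efficiency metric

Under $\mathbb P$, the triple $(C,X,Y)$ is drawn from the model and steps 2 and 3 are run. The reference is therefore a posterior draw, so the chain is stationary.

Let $\mathbb P_+$ be $\mathbb P$ conditioned on $Y_L>0$ in every region, so that the data show outbreaks that took off. Let $\mathcal A$ be the event that the returned lineage never meets the reference lineage. Define

$$\alpha=\mathbb P_+(\mathcal A),\qquad \mathrm{Eff}=\frac1M\,\mathbb E_+\big[(I'_{t_1}-I_{t_1})^2\big],$$

where $I$ and $I'$ are the prevalences of $X$ and $X'$ in region 1. YCS (Section 3.5) tune this acceptance rate to $e^{-1}$, and they derive that rule from the expected squared jump distance per particle.

## 3 xPG in the growth phase

### 3.1 Main ideas

The following heuristic explains the results and is not used in the proofs.

Particles first receive fresh events when the prevalence is about $1/\delta$. The resulting differences grow with the outbreak, so the particles are spread over a range $\delta n_t$. The observation noise has size $\sqrt{n_t}$. Resampling therefore cannot tell the particles apart until $n_t=\delta^{-2}$, when their spread is $1/\delta$.

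By then, most particles cannot be steered back to the data, because their future events are largely fixed by the core. Later fresh events can correct an error of only $\sqrt{\delta n_t}=\delta^{-1/2}$. The last observation tolerates an error of $n_t/\sqrt G=\delta^{-2}G^{-1/2}$. For $\delta\ge G^{-1/2}$, the viable fraction in each region is thus

$$\max\{\delta^{1/2},\ \delta^{-1}G^{-1/2}\}.$$

### 3.2 The number of particles

Define

$$\psi(\kappa)=\begin{cases}\kappa/2,&0\le\kappa\le1/3,\\ 1/2-\kappa,&1/3\le\kappa\le1/2,\\ 0,&\kappa\ge1/2.\end{cases}$$

**Theorem 1.** Fix $d\ge1$, $\kappa\ge0$ and $\epsilon>0$, and let $\delta=G^{-\kappa+o(1)}$. Then

$$\alpha\to1\ \text{ if } M\ge G^{d\psi(\kappa)+\epsilon},\qquad \alpha\to0\ \text{ if } M\le G^{d\psi(\kappa)-\epsilon}.$$

YCS (Section 3.5.2) fix $M$ and reduce $\delta$ when the acceptance rate is too low. If $M=\lfloor G^x\rfloor$ with $0<x<d/6$, then reducing $\delta$ takes the acceptance rate from nearly one to nearly zero and back. It crosses $e^{-1}$ at least twice, even with a single region.

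### 3.3 Optimal tuning and backward sampling

Correlation is meant for problems with many regions. The next theorem, proved in Appendix C, determines the optimal tuning there.

**Theorem 2.**

(a) For every $\epsilon>0$ there is $c>0$ such that, for large $G$, all $d,M\ge1$ and all $\delta\ge G^{-1/2+\epsilon}$,
$$\alpha\le\{(M+1)e^{-cd}\}^{L/3}.$$

(b) If $d/\log G\to\infty$ and $d=G^{o(1)}$, then
$$\sup_{M,\delta}\mathrm{Eff}=G^{-1/2+o(1)}.$$
Every sequence of tunings that attains this order has $\delta=G^{-1/2+o(1)}$.

(c) There are $c_0,c_1>0$ such that xPG with the backward sampling step of YCS (Section 3.3), run with $M=1$ and $\delta=c_0/d$, has $\mathrm{Eff}\ge c_1/d$ for all $d\ge1$ and $L\ge2$.

Part (a) says that the curse of dimensionality persists until $\delta$ is about $G^{-1/2}$. For an example of (b) and (c), take $d=L^2$. The efficiency of xPG is then at best $a^{-KL/2+o(L)}$, while with backward sampling it is at least $c_1/L^2$.

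### 3.4 Finite populations and the Gaussian approximation

The next two results are proved in Appendix D.

**Corollary 1.** Theorems 1 and 2(a) also hold for the tau-leap SIS and SIR models with infection mean $\beta SI/N$, with $I$ truncated at zero as in (1), provided that the population size satisfies $N\ge G^{2+\eta}$ for some fixed $\eta>0$.

For $K=1$, the linear noise approximation of the standardised prevalence has the form

$$V_0=0,\qquad V_t=\sqrt a\,V_{t-1}+Z_t,\qquad Y_t=V_t+\varsigma Z'_t,\tag{2}$$

with independent standard Gaussian noise and fixed $\varsigma>0$. Gaussian xPG writes $Z_t=\sqrt{1-\delta}\,C_t+\sqrt\delta\,F_t$, with standard Gaussian $C_t$ and $F_t$, and shares $C$ among the particles.

**Proposition 1.** For model (2), with $\mathbb P_+=\mathbb P$, Theorem 1 holds with $\psi(\kappa)$ replaced by $\frac12\min\{\kappa,1-\kappa\}_+$.

The Gaussian sampler thus recovers at $\delta=G^{-1}$, and the Poisson sampler already at $\delta=G^{-1/2}$. The Poisson sampler usually leaves the earliest and most influential counts exactly unchanged, whereas the Gaussian sampler perturbs every increment.

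### 3.5 Two estimates, and the proof of Theorem 1

Define

$$R_{j,\ell}=\frac{\mathbb P(Y_{j:\ell}\mid X_j,C)}{\mathbb P(Y_{j:\ell}\mid Y_{1:j-1},C)},\qquad \Theta_{j,\ell}=\frac{\mathbb P(Y_{j+1:\ell}\mid X)}{\mathbb P(Y_{j+1:\ell}\mid X_j,C)}.$$

Here conditional mass functions are evaluated at the realised data, $X_0$ is the fixed initial state and $\Theta_{j,j}=1$. Both ratios factorise over regions. Cancelling terms gives

$$R_{j,\ell}=\frac{\Theta_{0,\ell}}{\Theta_{0,j-1}\,\Theta_{j,\ell}},\qquad 1\le j\le\ell\le L.\tag{3}$$

The first estimate, proved in Appendix A, connects these ratios with acceptance.

**Lemma 1.** Let $R^*=\max_{j\le\ell}R_{j,\ell}$. For all $j$ and all $r>0$:

(a) $\mathbb E\big[1_{\mathcal A}R_{j,L}^{1/3}\big]\le(M+1)^{1/3}$;

(b) $\mathbb P_+(\mathcal A^c,\ R^*\le r)\le(e^{rL/(M+1)}-1)^{1/2}$;

(c) $\alpha^3\le(M+1)^L\,\big(\mathbb E_+\Theta_{0,L}^{-1/2}\big)^2$.

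The second estimate concerns a single region. Adapting the notation of Erdős et al. (2013), write $U\prec V$ if for every $\eta>0$ there is $c>0$ such that

$$\mathbb P(I_T>0,\ U>G^\eta V)\le G^{-c}$$

for large $G$, uniformly in the time indices and in the stated range of $\delta$. Put

$$\sigma_s=\min\{\delta,\sqrt{\delta/n_s}\}.$$

This is the typical relative change in the outbreak caused by fresh events after time $s$.

**Proposition 2.** Let $d=1$, $s=t_j$ and $t=t_\ell$, with $j\le\ell$.

(a) For $\delta\in(0,1]$, $\ \Theta_{j,\ell}\succ\max\{1,\sigma_s\sqrt{n_t}\}$.

(b) For fixed $\kappa_0>0$ and $\delta\le G^{-\kappa_0}$, $\ \Theta_{j,\ell}\prec\max\{1,\sigma_s\sqrt{n_t}\}$.

(c) For $\delta\in(0,1]$ and $j\ge1$, $\ R_{j,\ell}\prec1/\delta$.

Appendix B proves this, and also shows that in one region $p_0:=\inf_L\mathbb P(Y_L>0)>0$.

*Proof of Theorem 1.* Suppose that $\kappa>0$, and put $x=j/L$ and $y=\ell/L$. By (3) and Proposition 2, with $\mathbb P_+$-probability tending to one, $R_{j,\ell}=G^{d\,f(x,y)+o(1)}$ uniformly in $j\le\ell$, where

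$$\begin{aligned}f(x,y)&=\Big(\frac y2-\kappa\Big)_+-\Big(\frac x2-\kappa\Big)_+-\Big(\frac y2-\kappa-\frac{(x-\kappa)_+}2\Big)_+\\&=\min\Big\{\Big(\frac y2-\kappa\Big)_+,\ \frac{(x-\kappa)_+}2\Big\}-\Big(\frac x2-\kappa\Big)_+.\end{aligned}$$

This function is non-decreasing in $y$. In $x$, it is non-decreasing up to $2\kappa$ and non-increasing afterwards. Its maximum is $f(\min\{2\kappa,1\},1)=\psi(\kappa)$.

Since $L=G^{o(1)}$, Lemma 1(b) gives the first claim. Lemma 1(a), with $j=\lceil L\min\{2\kappa,1\}\rceil$, gives the second, because $\mathbb P_+\le p_0^{-d}\,\mathbb P$.

If $\kappa=0$, the second claim is vacuous. The first follows from Proposition 2(c) and Lemma 1(b). $\square$

## 4 Discussion

Sharing events keeps particles together, but it also removes the later randomness that resampling needs to correct their errors. In a growing epidemic this can make xPG need far more particles than particle Gibbs. The weight ratios in the tuning analysis of YCS correspond to $R_{j,j}$, whose exponent $f(x,x)$ is zero. The loss appears only in ratios that involve later observations.

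The results suggest two precautions for data with a long growth phase. The acceptance rate should be examined over a logarithmic grid of $\delta$, since it need not be monotone. Backward sampling should be used when it is available.

The theorems are asymptotic and assume known parameters, independent regions and data drawn from the model. They do not contradict the experiments of YCS, in which populations of 1000 keep $G^{1/6}$ small. The lower bounds in Theorem 2 concern expected squared jump distance, and we do not prove matching bounds on mixing times. Coupled regions, and observation windows that pass through the epidemic peak, remain open.

## Appendix A. Proof of Lemma 1

Let $h_{j,\ell}(x)$ be $R_{j,\ell}$ with $X_j$ replaced by $x$. Let $X_j^{(0)},\dots,X_j^{(M)}$ be the particles, with $X_j^{(0)}=X_j$. Put $U_0=W_{0,\ell}=1$ and

$$W_{j,\ell}=\frac{U_{j-1}}{M+1}\sum_{m=0}^Mh_{j,\ell}(X_j^{(m)}),\qquad U_j=W_{j,j}.$$

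Thus $U_j$ is the usual likelihood estimate divided by $\mathbb P(Y_{1:j}\mid C)$.

We use the extended target of Andrieu et al. (2010, Section 4). It states that, given $(C,Y)$ and up to relabelling, the conditional filter with a posterior reference has density $U_L$ with respect to the unconditional filter with $M+1$ particles. Under the unconditional filter, $W_{j,L}$ has mean one by unbiasedness. Hence

$$\mathbb E[1/U_L\mid C,Y]\le1,\qquad\mathbb E[W_{j,L}/U_L]\le1,\qquad\mathbb E[1/U_{j-1}]\le1.\tag{4}$$

The third inequality is the first one applied to the model with $j-1$ observations.

Let $\mathbb E_*$ denote expectation given $(C,X,Y)$, and put $\theta=M/(M+1)$. Integrating $h_{j,\ell}$ against the transition from $x$ given $C$, and multiplying by $h_{j-1,j-1}(x)$, gives $h_{j-1,\ell}(x)$. Therefore

$$\mathbb E_*W_{j,\ell}=\frac{R_{j,\ell}}{M+1}\,\mathbb E_*U_{j-1}+\theta\,\mathbb E_*W_{j-1,\ell}.\tag{5}$$

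If the sums defining $W$ are restricted to lineages that avoid the reference, the same recursion holds without its first term. The output is chosen with probability proportional to $h_{L,L}$, so

$$\mathbb E_*[1_{\mathcal A}U_L]=\theta^L\le1.\tag{6}$$

(a) Keeping only the reference in $W_{j,L}$ gives

$$1_{\mathcal A}\frac{R_{j,L}}{M+1}\le(1_{\mathcal A}U_L)\cdot\frac{W_{j,L}}{U_L}\cdot\frac1{U_{j-1}}.$$

Take cube roots and apply Hölder's inequality with (4) and (6).

(b) Suppose that $R^*\le r$, and put $z=r/(M+1)$. Iterating (5) gives $\mathbb E_*U_\ell\le\theta^\ell+z\sum_{j<\ell}\mathbb E_*U_j$, so $\mathbb E_*U_\ell\le(1+z)^\ell$ by induction. Subtracting (6) from the first of these bounds gives

$$\mathbb E_*[1_{\mathcal A^c}U_L]\le(1+z)^L-1.$$

Now apply the Cauchy–Schwarz inequality with $\mathbb E_+[1/U_L]\le1$.

(c) Hölder's inequality and (6) give $\alpha\le(\mathbb E_+U_L^{-1/2})^{2/3}$. Keeping only the reference at every step gives $U_L\ge\Theta_{0,L}/(M+1)^L$. $\square$

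## Appendix B. Proof of Proposition 2

Throughout this appendix $d=1$. The relation $\prec$ is preserved by products of boundedly many factors, and by sums and maxima of $O(T^2)$ terms. By Markov's inequality, $\mathbb E[U/V]\lesssim1$ implies $U\prec V$. We say that a statement holds *typically* if the probability that it fails while $I_T>0$ is at most $G^{-c}$.

### B.1 Growth and separation of paths

Let $\tilde F$ be an independent copy of $F$. A *shadow path* $\tilde I$ is a solution of (1) driven by $(C,\tilde F)$. Put $u_t=\delta n_t$.

**Lemma 2.** Let $s\le t$.

(i) $\mathbb E[I_t^2\mid I_s=x]\lesssim x^2n_{t-s}^2$.

(ii) Let two paths start from $x\ne x'$ at time $s$ and use the same $(C,F)$. The probability that at time $t$ both are positive and they differ by less than $|x-x'|n_{t-s}/2$ is $\lesssim1/|x-x'|$.

(iii) $\mathbb P(I_s>0,\ I_t<n_{t-s}/2)\lesssim e^{-cs}$. Moreover, $n_t\prec I_t\prec n_t$ and $p_0>0$.

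(iv) Let a shadow path start at time $s$ from a value determined by the past, with $0\le I_s-\tilde I_s\le k$ for a deterministic $k$. Then $|I_t-\tilde I_t|\prec(1+k+\sqrt{u_s})\,n_t/n_s$.

(v) If $\tilde I_s=I_s$, then $|I_t-\tilde I_t|\prec\sigma_sn_t$.

*Proof.* For a non-negative sequence $z$ and $\lambda\ge0$,

$$z_r\le a^2z_{r-1}+b\sqrt{z_{r-1}}+\lambda n_{r-s}\ \ (r>s)\quad\Longrightarrow\quad z_t\lesssim(1+z_s+\lambda)\,n_{t-s}^2.\tag{7}$$

Indeed, $w_r=1+z_r/n_{r-s}^2$ satisfies $w_r\le(1+b/n_{r-s})w_{r-1}+\lambda/n_{r-s}$, and $\sum_r1/n_r<\infty$.

(i) Before truncation, one leap from $x$ has mean $ax$ and variance $bx$. Apply (7) with $\lambda=0$. The case $x=0$ is trivial.

(ii) Let $e_r$ be the difference before truncation if both paths are positive at time $r-1$, and otherwise let $e_r=ae_{r-1}$. Given the past, $e_r$ has mean $ae_{r-1}$ and variance at most $b|e_{r-1}|$. By (7), $\mathbb E|e_r|\lesssim|x-x'|n_{r-s}$. The martingale $e_r/n_{r-s}$ therefore has variance $\lesssim|x-x'|$, and Chebyshev's inequality applies.

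(iii) The same argument for a single path, for which $I_t=(e_t)_+$, gives

$$\mathbb P(I_t<xn_{t-s}/2\mid I_s=x)\lesssim1/x.\tag{8}$$

The first leap can reach any large $x$, so $p_0>0$.

Let $g(x)=1\{x>0\}/\max(x,x_0)$. For large $x_0$ there is $\varrho<1$ such that $\mathbb E[g(I_r)\mid I_{r-1}=x]\le\varrho g(x)$. For $x>x_0$ this holds because $I_r\ge(1+a)x/2$ outside an event of probability $e^{-cx}$. For $1\le x\le x_0$ it holds because extinction in one leap has positive probability. Hence $\mathbb Eg(I_s)\le\varrho^s$, and (8) gives the first claim.

Taking $s=\min\{t,\lfloor\eta T/2\rfloor\}$ gives $I_t\succ n_t$; if $s=t$, simply use $I_t\ge1$. The bound $I_t\prec n_t$ follows from (i).

(iv) Let $e_r=I_r-\tilde I_r$. Before truncation, its conditional mean is $ae_{r-1}$ and its conditional variance is

$$(1-\delta)b|e_{r-1}|+\delta b(I_{r-1}+\tilde I_{r-1}).$$

Truncation cannot increase $|e_r|$. By (i), we may apply (7) to $\mathbb Ee_r^2$ with $\lambda\lesssim u_s$.

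(v) If $u_s\ge1$, this is (iv) with $k=0$. Otherwise fix $\eta>0$, and let $r\ge s$ be the first time with $u_r\ge G^{-\eta}$. The expected number of fresh events used by either path in $(s,r]$ is $\lesssim G^{-\eta}$. So the paths typically agree up to time $r$. For $t>r$, apply (iv) to the shadow path started from $I_r$. Since $G^{-\eta}\le u_r\le a$, the resulting bound is $n_t/n_r\le G^\eta\delta n_t$. As $\eta$ is arbitrary, (v) follows. $\square$

### B.2 Counting values

For a discrete random variable $D$ and a $\sigma$-field $\mathcal G$, let $\langle D\mid\mathcal G\rangle$ be the reciprocal of the conditional probability of the realised value of $D$. We use three rules.

- **(R1)** $\langle D,D'\mid\mathcal G\rangle=\langle D\mid\mathcal G\rangle\,\langle D'\mid D,\mathcal G\rangle$.
- **(R2)** If $\mathcal G\subset\mathcal H$, then $\langle D\mid\mathcal H\rangle\prec\langle D\mid\mathcal G\rangle$.
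- **(R3)** If $B$ is a finite $\mathcal G$-measurable set, then $1\{D\in B\}\langle D\mid\mathcal G\rangle\prec|B|$.

In (R2) and (R3), the ratio of the two sides has mean at most one. A special case of (R3) is that $\langle D\mid\mathcal G\rangle\prec1+r$ whenever an integer $D$ has a $\mathcal G$-measurable estimate with error $\prec r$, for a deterministic $r$.

Every $\mathrm{Pois}(\mu)$ probability is at most $\mu^{-1/2}$. Conditioning on the fresh recoveries therefore gives

$$\mathbb P(I_r=y\mid C,F_{1:r-1})\le(\delta\beta I_{r-1})^{-1/2},\qquad y\ge1.\tag{9}$$

For parts (a) and (b) we may assume that $j<\ell$. Write $\mathbf Y=Y_{j+1:\ell}$ and $\mathcal G=\sigma(I_s,C,\tilde F)$, so that

$$\Theta_{j,\ell}=\frac{\langle\mathbf Y\mid\mathcal G\rangle}{\langle\mathbf Y\mid X,\mathcal G\rangle}.$$

### B.3 Proof of part (a)

Rule (R2) gives $\Theta_{j,\ell}\succ1$. Since $|I_t-Y_\ell/p|\prec\sqrt{n_t}$, the three rules also give

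$$\Theta_{j,\ell}\succ\frac{\langle\mathbf Y\mid\mathcal G\rangle}{\langle\mathbf Y\mid I_t,\mathcal G\rangle}=\frac{\langle I_t\mid\mathcal G\rangle}{\langle I_t\mid\mathbf Y,\mathcal G\rangle}\succ\frac{\langle I_t\mid\mathcal G\rangle}{\sqrt{n_t}}.$$

It remains to prove that

$$\langle I_t\mid\mathcal G\rangle\succ\sigma_sn_t=u_t/\sqrt{\max(1,u_s)}.\tag{10}$$

One leap supplies only $\sqrt{u_t}$, so we combine the fresh events from several leaps.

Fix $\epsilon>0$. If $u_t<G^\epsilon$, then (10) holds trivially up to a factor $G^\epsilon$. Otherwise let $s_1$ be the first time after $s$ with $u_{s_1}\ge G^\epsilon$. Choose $s_1<\dots<s_k=t$ with gaps at most $\epsilon T$ and $k\le2+2/\epsilon$. Writing $v_i=u_{s_i}$, we have

$$G^\epsilon\le v_1\le aG^\epsilon\max(1,u_s),\qquad v_{i+1}\le G^\epsilon v_i\le v_i^2.$$

Let $\mathcal H\supset\mathcal G$ be generated by $C$, $\tilde F$ and all $F_r$ with $r\notin\{s_1,\dots,s_k\}$.

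*Counting forwards.* Given $\mathcal H$ and $I_{s_1},\dots,I_{s_{i-1}}$, the value $I_{s_i-1}$ is known and $F_{s_i}$ has its prior law. By (9), (R1) and Lemma 2(iii),

$$\langle I_{s_1},\dots,I_{s_k}\mid\mathcal H\rangle\succ\prod_{i=1}^k\sqrt{v_i}.\tag{11}$$

*Counting backwards.* Fix $i<k$. Let $\phi(x)$ be the value at time $s_{i+1}$ of the path started from $x$ at time $s_i$, using $(C,F)$ except that $\tilde F$ replaces $F$ in the last leap. The map $\phi$ is $\mathcal H$-measurable and independent of $I_{s_i}$, and Lemma 2(ii) applies to it. Also,

$$\mathbb E\big(I_{s_{i+1}}-\phi(I_{s_i})\big)^2\lesssim v_{i+1}.$$

Take $0<\eta<\epsilon/4$, put $w=G^\eta\sqrt{v_{i+1}}$, and define

$$B=\{1\le x\le G^2:\ \phi(x)>0,\ |\phi(x)-I_{s_{i+1}}|\le w\}.$$

Since $I_{s_{i+1}}\succ v_{i+1}\ge G^{\epsilon/4}w$, typically $I_{s_i}\in B$. In that case $B$ is contained in

$$B'=\{1\le x\le G^2:\ \phi(x)>0,\ \phi(I_{s_i})>0,\ |\phi(x)-\phi(I_{s_i})|\le2w\}.$$

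By Lemma 2(ii), a point at distance $h>4wv_i/v_{i+1}$ from $I_{s_i}$ lies in $B'$ with probability $\lesssim1/h$. Therefore

$$\mathbb E|B'|\lesssim G^\eta v_i/\sqrt{v_{i+1}}+\log G.$$

As $v_i/\sqrt{v_{i+1}}\ge1$ and $\eta$ is arbitrarily small, (R3) gives

$$\langle I_{s_i}\mid I_{s_{i+1}},\dots,I_{s_k},\mathcal H\rangle\prec v_i/\sqrt{v_{i+1}}.\tag{12}$$

Dividing (11) by the factors (12), and using (R1) and (R2), we obtain

$$\langle I_t\mid\mathcal G\rangle\succ\langle I_t\mid\mathcal H\rangle\succ\prod_{i=1}^k\sqrt{v_i}\ \prod_{i=1}^{k-1}\frac{\sqrt{v_{i+1}}}{v_i}=\frac{u_t}{\sqrt{v_1}}.$$

Since $\epsilon$ is arbitrary, this proves (10). $\square$

### B.4 Proof of part (b)

We construct a short description $D$ of the path which, together with $\mathcal G$, predicts $\mathbf Y$ almost as well as the path itself.

Fix $0<\epsilon<\kappa_0/4$. Let $s_1$ be the first integer with $\sigma_s\sqrt{n_{s_1}}\ge G^{-2\epsilon}$. Since $\sigma_s\sqrt{n_s}\le\sqrt\delta<G^{-2\epsilon}$ and $\sigma_s\le\delta$, we have

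$$s_1>s,\qquad\sigma_s\sqrt{n_{s_1}}\le\sqrt a\,G^{-2\epsilon},\qquad\sqrt{n_{s_1}}\ge G^{2\epsilon}.$$

Let $s_i=s_1+(i-1)\lfloor\epsilon T\rfloor$, and let $k\ge0$ be the number of these times that are at most $t$. Define

$$w_i=\lceil G^{-2\epsilon}\sqrt{n_{s_i}}\,\rceil,\qquad D_i=\lfloor I_{s_i}/w_i\rfloor,\qquad D=(D_1,\dots,D_k).$$

Then $\sqrt{u_{s_i}}\le w_i\le2G^{-2\epsilon}\sqrt{n_{s_i}}$.

Start a shadow path from $I_s$, and reset it to $w_iD_i$ at each time $s_i$. This path is determined by $D$ and $\mathcal G$. By Lemma 2(v) and (iv), on each of the following intervals and before the reset at its right endpoint,

$$|I_r-\tilde I_r|\prec\begin{cases}\sigma_sn_r,&s\le r\le s_1,\\ w_in_r/n_{s_i},&s_i\le r\le s_{i+1}.\end{cases}\tag{13}$$

Both bounds are $\lesssim G^{-3\epsilon/2}\sqrt{n_r}$.

*Size of the description.* The shadow value just before a reset estimates the next $D_i$. By (13) and (R3),

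$$\langle D_1\mid\mathcal G\rangle\prec1,\qquad\langle D_{i+1}\mid D_{1:i},\mathcal G\rangle\prec\sqrt{n_{s_{i+1}}/n_{s_i}}.$$

The product telescopes, so

$$\langle D\mid\mathcal G\rangle\prec\max\{1,G^{2\epsilon}\sigma_s\sqrt{n_t}\}.\tag{14}$$

*Quality of the prediction.* Let $Q$ be the product of the laws $\mathrm{Bin}(\tilde I_{t_i},p)$ over $j<i\le\ell$. The total variation distance between $\mathrm{Bin}(x,p)$ and $\mathrm{Bin}(x+1,p)$ is $p$ times the largest mass of the former, so it is $\lesssim(x+1)^{-1/2}$. Summing gives

$$d_{\rm TV}\big(\mathrm{Bin}(x,p),\mathrm{Bin}(x',p)\big)\lesssim|x-x'|/\sqrt x,\qquad x\ge1.\tag{15}$$

By (13) and Lemma 2(iii), $Q$ is typically within $G^{-\epsilon}$ of the law of $\mathbf Y$ given $X$. When it is, the conditional probability that $\mathbb P(\mathbf Y\mid X)>2Q(\mathbf Y)$ is at most $2G^{-\epsilon}$. Also, $Q(\mathbf Y)/\mathbb P(\mathbf Y\mid D,\mathcal G)$ has mean at most one. Hence

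$$\mathbb P(\mathbf Y\mid X)\prec Q(\mathbf Y)\prec\mathbb P(\mathbf Y\mid D,\mathcal G)\le\langle D\mid\mathcal G\rangle\,\mathbb P(\mathbf Y\mid\mathcal G).$$

Part (b) follows from (14), since $\epsilon$ is arbitrarily small. $\square$

### B.5 Proof of part (c)

By Bayes' rule, $R_{j,\ell}=\langle I_s\mid Y_{1:j-1},C\rangle/\langle I_s\mid Y_{1:\ell},C\rangle$. With the convention $Y_0=p$, we have $|I_s-a^KY_{j-1}/p|\prec\sqrt{n_s}$. The numerator is therefore $\prec\sqrt{n_s}$.

For the denominator, condition further on all the other prevalences. By (R2), the Markov property and (R1),

$$\langle I_s\mid Y_{1:\ell},C\rangle\succ\frac{\langle I_s,Y_j,I_{s+1}\mid I_{s-1},C\rangle}{\langle Y_j,I_{s+1}\mid I_{s-1},C\rangle}\succ\frac{\sqrt{u_s}\,\sqrt{n_s}\,\sqrt{u_s}}{n_s}=\delta\sqrt{n_s}.$$

The second step uses (9) twice, the bound $\lesssim I_s^{-1/2}$ on binomial masses, and (R3). If $s=T$, omit $I_{s+1}$; the resulting bound $\sqrt{u_s}$ is at least as large. $\square$

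## Appendix C. Proof of Theorem 2

Under $\mathbb P_+$, the triples $(C,X,Y)$ of the different regions are independent. Each has density at most $1/p_0$ with respect to its unconditioned law.

### C.1 Part (a)

In one region, Proposition 2(a) gives $\Theta_{0,L}\succ G^\epsilon$. Also $\mathbb E\Theta_{0,L}^{-1}\le1$. Splitting at $\Theta_{0,L}=G^{\epsilon/2}$ and using the Cauchy–Schwarz inequality gives

$$\mathbb E_+\Theta_{0,L}^{-1/2}\le p_0^{-1}(G^{-\epsilon/4}+G^{-c/2})\le G^{-c'}$$

for some $c'>0$. For $d$ regions the bound is $G^{-c'd}$. Lemma 1(c) now gives $\alpha^3\le\{(M+1)a^{-2c'Kd}\}^L$. $\square$

### C.2 Part (b): the upper bound

Let $\rho=\mathbb P_+(I'_{t_1}\ne I_{t_1})$. Both variables are integers with bounded moments of every order. By Hölder's inequality, for every $\eta\in(0,1)$ there is a constant $A_\eta$ with

$$\rho/M\le\mathrm{Eff}\le A_\eta(\rho/M)^{1-\eta}.\tag{16}$$

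If $\delta\ge G^{-1/2+\epsilon}$, part (a) gives $\rho/M\le\alpha/M\le2e^{-cd}$. This is smaller than every power of $G$, because $d/\log G\to\infty$.

The conditional filter preserves the posterior given $C$, so $(C,X',Y)$ and $(C,X,Y)$ have the same law. If neither path uses a fresh event in region 1 up to time $t_1$, the two paths agree there. Hence $\rho\lesssim\delta$ for every $\delta$.

With (16), these two bounds give $\sup\mathrm{Eff}\le G^{-1/2+o(1)}$. They also show that attaining this order requires $\delta=G^{-1/2+o(1)}$.

### C.3 Part (b): the lower bound

We use one elementary fact. If $\mathbb P$ and $\mathbb P'$ are two laws of $(V,D)$, with $D$ discrete, then

$$\mathbb E\left|\frac{\mathbb P'(D\mid V)}{\mathbb P(D\mid V)}-1\right|\le4\,d_{\rm TV}(\mathbb P,\mathbb P').\tag{17}$$

The left side is at most the $L^1$ distance from $\mathbb P$ to $\mathbb P(dv)\mathbb P'(\cdot\mid v)$, and the triangle inequality through $\mathbb P'$ gives the bound.

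Take $\delta=G^{-1/2-\epsilon}$ and $M=L^2$.

*The acceptance rate tends to one.* In one region, let $\mathbb P'$ be the law of $(C,X,Y)$ when the observations are generated from a shadow path started at $\tilde I_0=1$. We claim that $d_{\rm TV}(\mathbb P,\mathbb P')\le G^{-c}$.

On $\{I_T>0\}$, Lemma 2(iii), Lemma 2(v) and (15) show that the two conditional laws of $Y$ are at distance $\prec G^{-\epsilon}$. For extinct paths, put $r=\lfloor T/4\rfloor$. Lemma 2(iii) gives $\mathbb P(I_r>0,I_T=0)\le G^{-c}$. If $I_r=0$, the two paths coincide unless one of them uses a fresh event by time $r$, which has probability $\lesssim\delta n_r$. This proves the claim.

Now write

$$R_{j,\ell}=\mathbb P(Y_{j:\ell}\mid X_j,Y_{1:j-1},C)\big/\mathbb P(Y_{j:\ell}\mid Y_{1:j-1},C).$$

The corresponding ratio under $\mathbb P'$ is one, since $Y$ is then independent of $X$ given $C$. By (17), each regional ratio is at most $1+G^{-c}$ outside an event of probability $G^{-c}$. As $dL^2=G^{o(1)}$, it follows that $\mathbb P_+(R^*\le2)\to1$. Lemma 1(b) gives $\alpha\to1$.

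*The first state moves with probability of order $\delta$.* Acceptance need not change the state, so a further argument is required. Let $H$ be the event that, in region 1,

$$C_t^+(2\beta)=C_t^-(\gamma)=0\quad(1\le t\le K+1),\qquad C^-_{K+1}(2\gamma)=1.$$

Then $\mathbb P_+(H)\ge c$. On $H$, a particle without fresh events has $I_K=I_{K+1}=1$. A single fresh infection at leap $K$ gives $I_K=2$ and $I_{K+1}=1$.

Let $A_0$ be the event that no particle, including the reference, uses a fresh event up to time $t_2$. A union bound gives $\mathbb P_+(A_0^c)\lesssim(M+1)d\delta\to0$. Let $A_1$ be the event that exactly one fresh event is used up to time $t_2$, namely an infection in region 1 at leap $K$ in a non-reference particle.

Fix $(C,X,Y)$ such that $H$ holds, and write $\mathbb P_*$ for the conditional law. On $A_1$, the observation $Y_1$ in region 1 is $0$ or $1$. The weight of the exceptional particle is therefore at least $1-p$ times that of each other particle. For $1\le m\le M$, let $A_{1,m}\subset A_1$ be the event that particle $m$ of the second interval descends from it. Then

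$$\mathbb P_*(A_{1,m})\ge M\beta\delta\cdot\frac{1-p}{M+1}\cdot e^{-Mb\delta}\cdot\mathbb P_*(A_0)\ge c\delta\,\mathbb P_*(A_0).$$

The first three factors account for the fresh infection, the resampling, and the larger hazards of the offspring at leap $K+1$.

On both $A_0$ and $A_1$, every particle has the prevalences of the reference at time $t_2$. The conditional probability $q_m$ that the output passes through particle $m$ at that time is thus the same on $A_0$ and on $A_{1,m}$. Hence

$$\mathbb P_*(I'_{t_1}\ne I_{t_1})\ge\sum_{m=1}^Mq_m\,\mathbb P_*(A_{1,m})\ge c\delta\,\mathbb P_*(A_0\cap\mathcal A).$$

Averaging gives $\rho\ge c\delta\,\mathbb P_+(H\cap A_0\cap\mathcal A)\gtrsim\delta$. By (16), $\mathrm{Eff}\gtrsim G^{-1/2-\epsilon}/L^2$, and $\epsilon$ is arbitrary. $\square$

### C.4 Part (c)

Backward sampling chooses the particle at time $t_\ell$ with probability proportional to its weight times the prior transition probability to the continuation already chosen.

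Place the reference at uniformly random indices. Let $\nu_\ell$ be the joint law, given $Y$, of the particle system up to $t_\ell$, the reference index at $t_\ell$, and the reference path after $t_\ell$. The backward probabilities are the conditional law of that index under $\nu_\ell$ (YCS, Appendix G). Discarding the unselected particles at $t_\ell$ turns $\nu_\ell$ into $\nu_{\ell-1}$. By backward induction, the first segments together with the *new* continuation have the same law as the first segments together with the *old* continuation.

Let $M=1$. Consider the following event, which depends only on $Y$, the unordered pair of first segments, and the continuation.

- Outside region 1, the two segments coincide.
- In region 1, one segment has no events, and the other has only one event, an infection at leap $K$.
- In region 1, $Y_1\le1$, and the cumulative counts of the continuation at time $K+1$ are one infection and no recoveries.

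With the old continuation, the first condition fails with probability $\lesssim d\delta$, which is at most $1/2$ for small $c_0$. The other two conditions are independent of it and have probability at least $c\delta$. Indeed, with probability at least $c$, the only reference event in region 1 up to time $K+1$ is an infection at that time. The proposal then has the required segment with probability $\beta\delta e^{-Kb\delta}$.

The event therefore has probability at least $c\delta$ with the new continuation too. On it, the two backward weights are proportional to

$$\mathrm{Bin}(Y_1;1,p)\,\beta e^{-b}\qquad\text{and}\qquad\mathrm{Bin}(Y_1;2,p)\,e^{-2b}.$$

Each segment is thus chosen with probability at least $c$, and one of them changes $I_{t_1}$. Hence $\mathrm{Eff}\ge\rho\ge c_1/d$. $\square$

## Appendix D. Proofs for Section 3.4

### D.1 Proof of Corollary 1

Drive the finite-population model and (1) with the same $(C,F)$. While they agree, $N-S_t$ is at most $1+\sum_{r\le t}N_r^+$. By Lemma 2(i), the second moment of this bound is $\lesssim n_t^2$.

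The models can separate only if the susceptibles run out, or if an infection point falls in $(\beta I_tS_t/N,\ \beta I_t]$. The total probability of these events is $\lesssim G^2/N\le G^{-\eta}$. The two laws of $(C,X,Y)$ in one region are therefore at total variation distance $\lesssim G^{-\eta}$.

Both $R_{j,\ell}$ and $\Theta_{j,\ell}$ are ratios of conditional mass functions. By (17), their values in the two models are within a factor of two outside an event of probability $\lesssim G^{-\eta}$. Proposition 2 and the lower bound on $\mathbb P(Y_L>0)$ thus carry over. The proofs of Theorems 1 and 2(a) use only these facts and Lemma 1, whose proof does not depend on the dynamics. $\square$

### D.2 Proof of Proposition 1

Lemma 1 holds with densities in place of mass functions. Put $q=\delta/\varsigma^2$. Given $C$, the Kalman predictive variance of $V_j$ is $\varsigma^2P_j$, where

$$P_1=q,\qquad P_{j+1}=q+\frac{aP_j}{1+P_j}.$$

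The inequalities $P_{j+1}\le q+a\min(1,P_j)$ and $1/P_{j+1}\le(1+1/P_j)/a$ show that $P_j$ is within constant factors of $\min(1,\delta a^j)$.

The likelihood of $Y_{j:\ell}$, as a function of $V_j$, has precision $J_j/\varsigma^2$, where $J_\ell=1$ and $J_j=1+aJ_{j+1}/(1+qJ_{j+1})$. Comparing the recursions gives $qJ_j=P_{\ell+1-j}$. Since $R_{j,\ell}$ is the ratio of the smoothing and predictive densities at $V_j$,

$$R_{j,\ell}=\big(1+P_jP_{\ell+1-j}/q\big)^{1/2}\,e^{(\zeta^2-\zeta'^2)/2},$$

where $\zeta$ and $\zeta'$ are each standard Gaussian. With probability tending to one, the last factor is $G^{o(1)}$ uniformly in $j\le\ell$.

With $x=j/L$ and $y=\ell/L$, the exponent of $R_{j,\ell}$ in one region is therefore

$$\tfrac12\big\{\kappa+\min(0,x-\kappa)+\min(0,y-x-\kappa)\big\}_+.$$

Its maximum is $\frac12\min\{\kappa,1-\kappa\}_+$, attained at $x=1/2$ and $y=1$. Lemma 1 completes the proof as in Section 3.5. $\square$
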